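# Exact List Size of Continuous Low-Rank Regularization for Ill-Conditioned MIMO Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetric rank-1 regularization (SR-1R) can remove both the largest and the smallest eigenvalue of a channel Gram matrix. Its enhanced implementation computes several candidate updates and keeps the best. This paper asks how many candidates are needed if each depends continuously on the channel and one must always succeed. Consider complex positive definite $N\times N$ matrices whose $p$ largest and $q$ smallest eigenvalues are separated from the rest. For updates of rank $K<N/2$ and $1\le p,q\le K<p+q$, we prove that removing these eigenvalues takes exactly

$$1+\left\lfloor\frac{pq+(p+q)(N-p-q)}{(K-p+1)(K-q+1)}\right\rfloor$$

candidates. With fewer, the worst-case loss in condition number is unbounded, even for non-Hermitian updates. For SR-1R the number is $2N-2$, and an optimal list is read off from the cross-correlation of the two extreme eigenvectors. On every spectrum, a shorter list is no better in the worst case than removing a single eigenvalue. For real matrices and real rank-1 updates, the number equals the immersion dimension of $\mathbb{RP}^{N-1}$, except that it is $N-1$ for $N=4,8$.

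## I. Introduction

Iterative inversion of a MIMO Gram matrix $\mathbf A$ slows down as its condition number $\kappa(\mathbf A)$ grows. Wang, Ma and Tafazolli [1] proposed to invert

$$\mathbf R=\mathbf A-\xi\mathbf b\mathbf b^H$$

instead, and to recover $\mathbf A^{-1}$ by the Sherman–Morrison formula. Let $\lambda_0\ge\dots\ge\lambda_{N-1}>0$ be the eigenvalues of $\mathbf A$, with orthonormal eigenvectors $\mathbf u_0,\dots,\mathbf u_{N-1}$. They choose $\mathbf b=\alpha\mathbf u_0+\beta\mathbf u_{N-1}$ and obtain $\kappa(\mathbf R)=\lambda_1/\lambda_{N-2}$. One unit of rank thus removes two eigenvalues.

Their power iteration-assisted (PIA) approach estimates the two eigenvectors from starting vectors. Its enhanced version (e-PIA) runs $L$ such estimates in parallel and selects the best result. It is natural to regard the list as a remedy for slow convergence, so that a better estimator would need only one candidate. We show that no continuous estimator can do this for all channels, and we find the exact number of candidates required.

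The reason is a phase. Each eigenvector is defined only up to a unit scalar, and $\mathbf b\mathbf b^H$ depends on the relative phase of $\mathbf u_0$ and $\mathbf u_{N-1}$. Every value of this phase works, but no value can be chosen continuously over all channels. The second eigenvalue removed by SR-1R is paid for by this choice.

The contributions are as follows.

*1) Feasibility and optimality study.* We prove the lower bound in the abstract for arbitrary continuous updates of rank at most $K<N/2$ (Theorem 2). The obstruction is present among matrices with one fixed spectrum, so it is not caused by eigenvalue crossings. We also find the exact worst-case condition number, on every spectrum, for lists of at most $2N/K-3$ candidates. Such lists can guarantee to remove only $K$ eigenvalues in total (Theorem 3).

*2) Optimal lists.* When the extreme eigenvalues are separated from the rest, a closed-form list of positive semidefinite updates meets the lower bound (Theorem 4). In particular, the rank-$K$ bound $\lambda_K/\lambda_{N-1-K}$ in the appendix of [1] takes exactly $K(2N-3K)+1$ continuous candidates. For $K=1$ the list is deterministic (Corollary 1). The real rank-1 problem is equivalent to the immersion problem for real projective spaces (Theorem 5).

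*3) Consequences.* The same number counts the continuous pieces that a discontinuous algorithm needs (Corollary 2). For Lipschitz rank-1 rules on an isotropic two-outlier model, we bound the outage probability from below (Proposition 1).

## II. System Model, Prior Art, and Problem Analysis

### A. Regularized Iterative Inversion

Zero-forcing precoding over a full-row-rank channel $\mathbf H$ requires the inverse of $\mathbf A=\mathbf H\mathbf H^H\in\mathbb C^{N\times N}$. A rank-$K$ regularization inverts $\mathbf R=\mathbf A-\mathbf E$, where $\operatorname{rank}\mathbf E\le K$, and then applies the Woodbury formula. Throughout, $1\le K<N/2$.

We write $\kappa=\sigma_{\max}/\sigma_{\min}$, with $\kappa=\infty$ for a singular matrix, and $\sigma_s$ for the $s$-th largest singular value. Started from $\omega\mathbf R^H$, the Schulz method has residual $(\mathbf I-\omega\mathbf R\mathbf R^H)^{2^i}$ after $i$ steps. With the best $\omega$, a fixed accuracy therefore takes $2\log_2\kappa(\mathbf R)+O(1)$ steps.

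### B. Prior Art Analysis

*1) Low-rank modification.* Greif and Varah [2] minimized the condition number of a given matrix over modifications of small rank, and expressed the minimum through a few eigenpairs or singular pairs. The pairing of a large eigenvalue with a small one, which we use below, is the idea of [1]. We do not claim the optimum for a single matrix as new. Randomized additive preprocessing [3] gives probabilistic bounds for each fixed matrix. To our knowledge, the number of continuous rules needed to serve all matrices has not been studied.

*2) Topological lower bounds.* Counting continuous branches by cohomology goes back to Schwarz [4] and Smale [5]. Farber, Tabachnikov and Yuzvinsky [6] related motion planning in real projective spaces to immersions, using a theorem of Adem, Gitler and James [7]. Theorem 5 is a reduction to their results. In the complex case we use the classical obstruction given by the class of a degeneracy locus [8]. The main work is to decide when this class is nonzero.

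*3) Quiver representations.* We decide this with Schofield's criterion [9], following the way Reineke used it for dimension expanders [10], [11]. The case $s=1$ of Lemma 3 below is due to Reineke. Larger $s$ requires a different quiver and a separate argument, since a dimension count does not suffice for general quivers [10, Example 5.1].

### C. Research Problem and Analysis

A *rank-$K$ rule* on a set of positive definite matrices is a continuous map $\mathbf A\mapsto\mathbf E(\mathbf A)\in\mathbb C^{N\times N}$ whose values have rank at most $K$. The values need not be Hermitian, and the cost of computing them is not restricted. A *list* is a collection of rules $\mathbf E_1,\dots,\mathbf E_L$. With fixed starting vectors, a fixed number of power iterations and $\beta$ capped at one, PIA is a rank-1 rule and e-PIA is a list.

Let $\mathcal O_\lambda$ be the set of Hermitian matrices with a given positive spectrum $\lambda$. For $1\le p,q\le K$, put

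$$\Omega_{p,q}=\{\mathbf A\succ0:\ \lambda_{p-1}>\lambda_p,\ \ \lambda_{N-1-q}>\lambda_{N-q}\}.$$

This is an open set containing almost every positive definite matrix. The *list size* $L^\star$ is the least $L$ for which some list on $\Omega_{p,q}$ satisfies

$$\min_l\kappa\big(\mathbf A-\mathbf E_l(\mathbf A)\big)\le\frac{\lambda_p}{\lambda_{N-1-q}}\qquad\text{for all }\mathbf A\in\Omega_{p,q}.\tag{1}$$

We use the notation

$$\mathbf U=[\mathbf u_0,\dots,\mathbf u_{p-1}],\qquad \mathbf V=[\mathbf u_{N-q},\dots,\mathbf u_{N-1}],$$

$$m=N-p-q,\qquad d=pq+m(p+q).$$

## III. List Regularization: Feasibility and Optimality Study

Removing $p+q$ eigenvalues with rank $K$ saves $s=p+q-K$ units of rank. We first show that this amounts to choosing a linear map of rank at least $s$ between the two extreme eigenspaces. We then bound the number of continuous choices needed.

### A. Feasibility Study

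**Lemma 1.** *Let $\operatorname{rank}\mathbf E\le K$ and $\mathbf R=\mathbf A-\mathbf E$.*

*(a) $\sigma_{\max}(\mathbf R)\ge\lambda_K$ and $\sigma_{\min}(\mathbf R)\le\lambda_{N-1-K}$.*

*(b) If $\operatorname{rank}(\mathbf V^H\mathbf E^H\mathbf E\mathbf U)<p+q-K$, then $\sigma_{\max}(\mathbf R)\ge\lambda_{p-1}$ or $\sigma_{\min}(\mathbf R)\le\lambda_{N-q}$.*

*Proof.* The matrices $\mathbf R$ and $\mathbf A$ agree on $\ker\mathbf E$. This kernel contains a nonzero vector in the span of any $K+1$ of the eigenvectors, which gives the standard bounds (a).

Suppose the conclusion of (b) fails. Then $\mathbf E\mathbf U$ and $\mathbf E\mathbf V$ have full column ranks $p$ and $q$. Their columns lie in a common $K$-dimensional space. Writing them in an orthonormal basis of this space, Sylvester's rank inequality gives $\operatorname{rank}\big((\mathbf E\mathbf V)^H\mathbf E\mathbf U\big)\ge p+q-K$. ∎

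Conversely, let $\mathbf A\in\Omega_{p,q}$ and $s=p+q-K\ge1$. Here $\mathbf U,\mathbf V$ may be any orthonormal bases of the two extreme eigenspaces. Put

$$\mu=\lambda_p,\qquad \mathbf C=(\mathbf A-\mu\mathbf I)(\mathbf A+\mu\mathbf I)^{-1},\qquad \mathbf P=\mathbf U\mathbf U^H+\mathbf V\mathbf V^H.$$

The two gaps give $\mathbf U^H\mathbf C\mathbf U\succ0$ and $\mathbf V^H\mathbf C\mathbf V\prec0$. Given $\mathbf G\in\mathbb C^{q\times p}$ with $\eta=\sigma_s(\mathbf G)>0$, define

$$\boldsymbol\Gamma=\mathbf G\,h(\mathbf G^H\mathbf G),\qquad h(x)=1/\max(\eta,\sqrt x),$$

$$\mathbf S=\mathbf U(\mathbf U^H\mathbf C\mathbf U)^{-1/2}+\mathbf V(-\mathbf V^H\mathbf C\mathbf V)^{-1/2}\boldsymbol\Gamma .$$

The matrix $\mathbf S$ has rank $p$. Let $\boldsymbol\Pi$ be the orthogonal projector onto its range, and set

$$\mathbf E=(\mathbf A+\mu\mathbf I)\mathbf P-2\mu\boldsymbol\Pi.\tag{2}$$

**Lemma 2.** *The matrix (2) is positive semidefinite, has rank at most $K$ and norm at most $2\lambda_0$, and satisfies $\kappa(\mathbf A-\mathbf E)=\lambda_p/\lambda_{N-1-q}$.*

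*Proof.* We have $\mathbf A-\mathbf E=\mathbf A(\mathbf I-\mathbf P)+\mu(2\boldsymbol\Pi-\mathbf P)$. Its eigenvalues are $\lambda_p,\dots,\lambda_{N-1-q}$ and $\pm\mu$, which gives the condition number.

For the remaining claims, put $\mathbf Y=\sqrt{2\mu}\,(\mathbf A+\mu\mathbf I)^{-1/2}\mathbf S(\mathbf S^H\mathbf S)^{-1/2}$, so that

$$\mathbf E=(\mathbf A+\mu\mathbf I)^{1/2}(\mathbf P-\mathbf Y\mathbf Y^H)(\mathbf A+\mu\mathbf I)^{1/2}.$$

Since $\mathbf C=\mathbf I-2\mu(\mathbf A+\mu\mathbf I)^{-1}$ and $\mathbf S^H\mathbf C\mathbf S=\mathbf I-\boldsymbol\Gamma^H\boldsymbol\Gamma$,

$$\mathbf I-\mathbf Y^H\mathbf Y=(\mathbf S^H\mathbf S)^{-1/2}(\mathbf I-\boldsymbol\Gamma^H\boldsymbol\Gamma)(\mathbf S^H\mathbf S)^{-1/2}.$$

By construction, $\boldsymbol\Gamma$ is a contraction with at least $s$ singular values equal to one. Hence so is $\mathbf Y$. The range of $\mathbf Y$ lies in that of $\mathbf P$. Thus $0\preceq\mathbf P-\mathbf Y\mathbf Y^H\preceq\mathbf P$, and this matrix has rank at most $p+q-s=K$. ∎

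### B. Optimality Study

In the next two statements, $s$ is any integer with $1\le s\le\min(p,q)$, and

$$a=p-s+1,\qquad b=q-s+1.$$

Given $N\times N$ matrices $\mathbf T_1,\dots,\mathbf T_L$, we ask whether some $[\mathbf U,\mathbf V]$ with orthonormal columns satisfies

$$\operatorname{rank}(\mathbf V^H\mathbf T_l\mathbf U)<s,\qquad l=1,\dots,L.\tag{3}$$

This condition depends only on the flag $\mathcal U\subset\mathcal F$, where $\mathcal U=\operatorname{range}\mathbf U$ and $\mathcal F=(\operatorname{range}\mathbf V)^\perp$. Such flags form a smooth projective variety $X$ of complex dimension $d$. The matrix $\mathbf V^H\mathbf T_l\mathbf U$ represents the map $\mathcal U\to\mathbb C^N/\mathcal F$ induced by $\mathbf T_l$, so (3) is algebraic.

The $q\times p$ matrices of rank less than $s$ form an irreducible variety of codimension $ab$. Consequently, the solutions of (3) form an irreducible variety

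$$Z\subset X\times(\mathbb C^{N\times N})^L,\qquad \dim Z=LN^2+d-Lab.\tag{4}$$

**Lemma 3.** *(a) If $Lab>d$, then (3) has no solution for tuples $(\mathbf T_l)$ outside a proper algebraic subset.*

*(b) Suppose that $s=1$ or $m\ge a+b-1$. If $Lab\le d$, then (3) has a solution for every tuple.*

*Proof.* The projection of $Z$ to the space of tuples is closed because $X$ is projective. By (4), it is a proper subset when $Lab>d$. Part (b) is proved in the Appendix. ∎

Part (b) remains true when the matrices are allowed to adapt continuously to the channel.

**Theorem 1.** *Assume the hypotheses of Lemma 3(b). For every spectrum $\lambda$ and all continuous maps $\mathbf T_l:\mathcal O_\lambda\to\mathbb C^{N\times N}$, some $\mathbf A\in\mathcal O_\lambda$ has an eigenbasis for which (3) holds with $\mathbf T_l=\mathbf T_l(\mathbf A)$.*

*Proof.* Let $\mathcal B$ be the total space of the vector bundle $\operatorname{Hom}(\mathcal U,\mathbb C^N/\mathcal F)^{\oplus L}$ over $X$. Let $\Sigma\subset\mathcal B$ be the closed subvariety on which all $L$ maps have rank less than $s$. It has codimension $Lab$. Its class $[\Sigma]\in H^{2Lab}(\mathcal B;\mathbb Z)$ restricts to zero on $\mathcal B\setminus\Sigma$ [8, §19.1]. The proof has two steps.

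First, a constant tuple defines an algebraic section $\tau:X\to\mathcal B$, and $\tau^{-1}(\Sigma)$ is the fibre of $Z$ over that tuple. By Lemma 3(b), every fibre is nonempty. By (4), a general fibre has pure dimension $d-Lab$. Fix such a tuple. The intersection is then proper, so $\tau^*[\Sigma]$ is a sum of the classes of the components of the fibre with positive multiplicities [8, Prop. 7.1, Cor. 19.2]. This sum has positive degree in a projective embedding of $X$. Hence $\tau^*[\Sigma]\ne0$.

Second, let $\widetilde X$ be the manifold of ordered orthonormal bases modulo phases, with projection $\pi:\widetilde X\to X$. Since $\pi$ is an iterated projective bundle, $\pi^*$ is injective on cohomology. A point of $\widetilde X$ determines $\mathbf A=\sum_n\lambda_n\mathbf u_n\mathbf u_n^H$. The matrices $\mathbf T_l(\mathbf A)$ therefore define a continuous map $\phi:\widetilde X\to\mathcal B$ lying over $\pi$. Linear interpolation in the fibres is a homotopy from $\phi$ to $\tau\circ\pi$, so

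$$\phi^*[\Sigma]=\pi^*\tau^*[\Sigma]\ne0.$$

The image of $\phi$ must therefore meet $\Sigma$. ∎

**Theorem 2.** *Let $1\le p,q\le K<p+q$ and $L(K-p+1)(K-q+1)\le d$. For every spectrum $\lambda$ and every list of $L$ rank-$K$ rules on $\mathcal O_\lambda$, some $\mathbf A\in\mathcal O_\lambda$ satisfies*

$$\min_l\kappa\big(\mathbf A-\mathbf E_l(\mathbf A)\big)\ge\min\left\{\frac{\lambda_{p-1}}{\lambda_{N-1-K}},\ \frac{\lambda_K}{\lambda_{N-q}}\right\}.\tag{5}$$

*Proof.* Take $s=p+q-K$, so that $a=K-q+1$ and $b=K-p+1$. The assumption $N\ge2K+1$ is exactly $m\ge a+b-1$. Apply Theorem 1 to $\mathbf T_l=\mathbf E_l^H\mathbf E_l$, and then both parts of Lemma 1 to each candidate. ∎

For short lists, the worst case can be determined exactly.

**Theorem 3.** *Let $1\le L\le2N/K-3$. For every spectrum $\lambda$,*

$$\min_{\mathbf E_1,\dots,\mathbf E_L}\ \max_{\mathbf A\in\mathcal O_\lambda}\ \min_l\kappa\big(\mathbf A-\mathbf E_l(\mathbf A)\big)=\min_{0\le j\le K}\frac{\lambda_j}{\lambda_{N-1-K+j}},\tag{6}$$

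*where the outer minimum is over lists of rank-$K$ rules on $\mathcal O_\lambda$. A single rule attains it.*

*Proof.* Clipping the eigenvalues of $\mathbf A$ to $[\lambda_{N-1-K+j},\lambda_j]$ is a continuous operation that changes at most $K$ of them. This gives the upper bound.

For the lower bound, use Theorem 1 with $p=q=K$, $s=1$ and $\mathbf T_l=\mathbf E_l^H\mathbf E_l$. It applies because $ab=K^2$ and $d=K(2N-3K)$. At the resulting $\mathbf A$, the ranges of $\mathbf E_l\mathbf U$ and $\mathbf E_l\mathbf V$ are orthogonal for every $l$.

Fix $l$ and put $j=\operatorname{rank}(\mathbf E_l\mathbf U)$, so that $\operatorname{rank}(\mathbf E_l\mathbf V)\le K-j$. Then $\mathbf E_l$ annihilates a nonzero vector in the span of the first $j+1$ eigenvectors, and another in the span of the last $K-j+1$. (When such a span has dimension $K+1$, use $\operatorname{rank}\mathbf E_l\le K$.) Thus $\mathbf A-\mathbf E_l$ has $\sigma_{\max}\ge\lambda_j$ and $\sigma_{\min}\le\lambda_{N-1-K+j}$. ∎

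## IV. Correlation-Assisted Approach for Optimal Lists

### A. The Proposed Approach

To meet the lower bound, we obtain the matrix $\mathbf G$ in Lemma 2 by correlating the extreme eigenspaces through fixed probing matrices.

> **Algorithm 1: Correlation-assisted list**
>
> *Input:* $\mathbf A\in\Omega_{p,q}$ and fixed probes $\mathbf T_1,\dots,\mathbf T_L$, with $s=p+q-K\ge1$.
>
> 1. Take orthonormal bases $\mathbf U,\mathbf V$ of the extreme eigenspaces.
> 2. Compute $\mathbf G_l=\mathbf V^H\mathbf T_l\mathbf U$ and $\eta_l=\sigma_s(\mathbf G_l)$.
> 3. If $\eta_l>0$, let $\mathbf E_l$ be the matrix (2) for $\mathbf G=\mathbf G_l$, multiplied by $\eta_l/\max_j\eta_j$. Otherwise let $\mathbf E_l=\mathbf 0$.
> 4. Select an index $l$ with the largest $\eta_l$.

**Theorem 4.** *Let $1\le p,q\le K<N/2$. If $p+q\le K$, then $L^\star=1$. If $p+q>K$, then*

$$L^\star=1+\left\lfloor\frac{pq+(p+q)(N-p-q)}{(K-p+1)(K-q+1)}\right\rfloor.\tag{7}$$

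*In the second case, Algorithm 1 achieves (1) with positive semidefinite updates for almost every choice of $L^\star$ probes. No shorter list achieves (1), even up to a constant factor.*

*Proof.* If $p+q\le K$, the rule $\mathbf E=(\mathbf A-\lambda_p\mathbf I)\mathbf P$ suffices. Assume $p+q>K$, and let $L$ be the right-hand side of (7).

By Lemma 3(a), almost every choice of probes gives $\max_l\eta_l>0$ for all $\mathbf A\in\Omega_{p,q}$ simultaneously. The selected candidate has weight one, so it satisfies (1) by Lemma 2.

We check that each $\mathbf E_l$ is a rule. A unitary change of bases $(\mathbf U,\mathbf V)\to(\mathbf U\mathbf Q_1,\mathbf V\mathbf Q_2)$ replaces $\mathbf G_l$ by $\mathbf Q_2^H\mathbf G_l\mathbf Q_1$ and $\mathbf S$ by $\mathbf S\mathbf Q_1$. Hence $\mathbf E_l$ depends only on $\mathbf A$. The gaps allow the bases to be chosen continuously near any point of $\Omega_{p,q}$, so $\mathbf E_l$ is continuous where $\eta_l>0$. At points where $\eta_l=0$, continuity follows from $\|\mathbf E_l\|\le2\lambda_0\eta_l/\max_j\eta_j$.

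For the lower bound, take $t>1$ and the spectrum

$$(\underbrace{t,\dots,t}_{p},\ \underbrace{1,\dots,1}_{m},\ \underbrace{1/t,\dots,1/t}_{q}).\tag{8}$$

The target in (1) is $1$, and $\lambda_K=\lambda_{N-1-K}=1$. By Theorem 2, every shorter list has a channel with this spectrum on which all candidates have condition number at least $t$. Since $t$ is arbitrary, the claim follows. ∎

### B. A Deterministic List for SR-1R

For $K=1$, the optimum is known for every spectrum and every list length.

**Corollary 1.** *Let $K=1$ and $N\ge3$. For every spectrum, the left-hand side of (6) equals*

$$\begin{cases}\min\{\lambda_0/\lambda_{N-2},\ \lambda_1/\lambda_{N-1}\},&1\le L\le2N-3,\\[2pt] \lambda_1/\lambda_{N-2},&L\ge2N-2.\end{cases}$$

*On $\Omega_{1,1}$, the second value is attained by Algorithm 1 with the non-cyclic shifts by $\pm1,\dots,\pm(N-1)$ as probes.*

*Proof.* The first line is Theorem 3, and Lemma 1(a) gives the lower bound in the second. If $\lambda_0=\lambda_1$ or $\lambda_{N-2}=\lambda_{N-1}$, the two lines agree.

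Otherwise, let $x_n$ and $y_n$ be the entries of $\mathbf u_0$ and $\mathbf u_{N-1}$. The Laurent polynomial $(\sum_n x_nz^n)(\sum_n\bar y_nz^{-n})$ is nonzero. Its constant term vanishes by orthogonality, and its other $2N-2$ coefficients are the scalars $\mathbf G_l$. So some $\eta_l$ is positive, and the proof of Theorem 4 applies. ∎

Each candidate thus uses one lag of the cross-correlation to fix the relative phase of the two eigenvectors.

### C. Real-Valued Channels

Let $L^\star_{\mathbb R}$ be the list size for $K=p=q=1$ when the matrices and the rules are real. The relative phase becomes a relative sign.

**Theorem 5.** *Let $N\ge3$. If $N\in\{4,8\}$, then $L^\star_{\mathbb R}=N-1$. Otherwise $L^\star_{\mathbb R}$ is the least $L$ such that $\mathbb{RP}^{N-1}$ immerses in $\mathbb R^L$.*

*Proof.* We first show that a list of length $L$ satisfying (1) exists if and only if there is a continuous map $f(\mathbf u,\mathbf v)\in\mathbb R^L\setminus\{0\}$, defined on orthonormal pairs and odd in each argument.

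Given a list, evaluate it at $\mathbf A=\mathbf I+\mathbf u\mathbf u^T-\frac12\mathbf v\mathbf v^T$ and put $f_l=\mathbf v^T\mathbf E_l^T\mathbf E_l\mathbf u$. Some candidate has condition number one. By Lemma 1(a), all singular values of that regularized matrix equal one, so $f_l\ne0$ by Lemma 1(b). Conversely, given $f$, run Algorithm 1 with $\mathbf G_l=f_l(\mathbf u_0,\mathbf u_{N-1})$. Oddness is the transformation law for $\mathbf G_l$ used in the proof of Theorem 4, so that proof applies.

An immersion $\iota:\mathbb{RP}^{N-1}\to\mathbb R^L$ gives such a map, namely

$$f(\mathbf u,\mathbf v)=\tfrac{d}{d\epsilon}\,\iota([\mathbf u+\epsilon\mathbf v])\big|_{\epsilon=0}.$$

For $N=4,8$, the quaternion or octonion product $\mathbf u\bar{\mathbf v}$ is a purely imaginary unit, which gives $L=N-1$.

Finally, suppose $f$ exists. For unit vectors $\mathbf u,\mathbf w$, put $\mathbf w'=\mathbf w-(\mathbf u^T\mathbf w)\mathbf u$ and

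$$g(\mathbf u,\mathbf w)=\Big(\mathbf u^T\mathbf w,\ \|\mathbf w'\|\,f\big(\mathbf u,\mathbf w'/\|\mathbf w'\|\big)\Big),$$

with second entry zero when $\mathbf w'=\mathbf 0$. This is a continuous map $S^{N-1}\times S^{N-1}\to\mathbb R^{L+1}\setminus\{0\}$ that is odd in each argument. Such a map forces $L\ge N-1$, with equality only if $N\in\{1,2,4,8\}$ [6, Lemmas 7 and 9]. If $L\ge N$, it implies that $\mathbb{RP}^{N-1}$ immerses in $\mathbb R^L$ ([7]; see [6, Lemma 10 and Theorem 20]). ∎

## V. Numerical Results and Discussion

### A. Rank Versus List Size

The values in this subsection are evaluated from the theorems. The appendix of [1] takes $N=512$ and spends rank $16$ to remove eight eigenvalues at each end. For this task, Theorem 4 gives the following trade-off.

| Rank $K$ | 16 | 15 | 12 | 10 | 9 | 8 |
|---|---|---|---|---|---|---|
| $L^\star$ | 1 | 126 | 321 | 889 | 2001 | 8001 |

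Moving one eigenvalue per unit of rank, as is done there, falls short of the bound $\lambda_K/\lambda_{N-1-K}$ in general. Theorem 3 shows that, with the best split between the two ends, it is nevertheless worst-case optimal among continuous rules. For $N=512$ and $K=16$, it stays optimal among lists of up to $61$ rules.

For SR-1R, the complex and real list sizes compare as follows. The real values use the table in [6].

| $N$ | 3 | 4 | 5 | 8 | 9 | 16 |
|---|---|---|---|---|---|---|
| Complex | 4 | 6 | 8 | 14 | 16 | 30 |
| Real | 3 | 3 | 7 | 7 | 15 | 22 |

### B. Discontinuous Algorithms

An eigensolver with a phase convention returns a single optimal update, but it does so discontinuously. The list size also measures how discontinuous it must be. A set is *locally closed* if it is the intersection of an open set and a closed set. Finitely many sign tests on continuous quantities define such a set.

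**Corollary 2.** *Let $1\le p,q\le K<p+q$. Suppose a map $\mathbf E$ on $\Omega_{p,q}$, with values of rank at most $K$, achieves the target in (1). If it is continuous on each of $L$ locally closed sets covering $\Omega_{p,q}$, then $L\ge L^\star$. Equality is attainable.*

*Proof.* The $l$-th set is closed in some open set $O_l$. By Tietze's theorem, the restriction of $\mathbf E^H\mathbf E/(1+\|\mathbf E\|^2)$ to it extends to a bounded continuous map on $O_l$. Multiply this extension by a continuous function that is positive on $O_l$ and zero elsewhere, and call the result $\mathbf T_l$.

At every point, some $\mathbf T_l$ is a positive multiple of $\mathbf E^H\mathbf E$. If $L<L^\star$, Theorem 1 and Lemma 1 give a matrix with spectrum (8) and $\kappa(\mathbf A-\mathbf E)\ge t$, a contradiction. For equality, partition $\Omega_{p,q}$ by the least maximizing index in Algorithm 1. ∎

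### C. Outage Probability

By continuity, the bad channels of Theorems 2 and 3 are surrounded by open sets of nearly as bad channels. For Lipschitz rules this can be quantified, independently of $N$.

**Proposition 1.** *Let $K=1$ and $1\le L\le N-2$. Let $\mathbf A$ have spectrum $(t,1,\dots,1,1/t)$ and Haar-distributed complex eigenvectors. Suppose each map $\mathbf A\mapsto\mathbf A-\mathbf E_l(\mathbf A)$ is Lipschitz in the spectral norm with constant $\Lambda\ge1$. Then, for $1\le\gamma\le t/2$,*

$$\Pr\Big\{\min_l\kappa\big(\mathbf A-\mathbf E_l(\mathbf A)\big)\ge\gamma\Big\}\ge(2\Lambda\gamma)^{-2L}.$$

*Proof.* Draw $\mathbf u_0$, then an $(L+1)$-dimensional subspace orthogonal to it, and then a unit vector $\mathbf v=\mathbf u_{N-1}$ in that subspace, each uniformly. Condition on the first two draws.

The map $\mathbf v\mapsto(\mathbf v^H\mathbf E_l^H\mathbf E_l\mathbf u_0)_l$ from $S^{2L+1}$ to $\mathbb C^L$ is odd. By the Borsuk–Ulam theorem it vanishes at some $\mathbf v_*$. At the corresponding matrix $\mathbf A_*$, Lemma 1(b) shows that every candidate has $\sigma_{\max}\ge t$ or $\sigma_{\min}\le1/t$.

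We have $\|\mathbf A-\mathbf A_*\|\le(1-|\mathbf v^H\mathbf v_*|^2)^{1/2}$. The right-hand side is at most $\rho=1/(2\Lambda\gamma)$ with probability $\rho^{2L}$. On this event the singular values move by at most $1/(2\gamma)$, so every candidate has $\sigma_{\max}\ge\gamma$ or $\sigma_{\min}\le1/\gamma$. Lemma 1(a) gives $\sigma_{\min}\le1\le\sigma_{\max}$, which completes the proof. ∎

This probability can be small, so the results are consistent with the good typical performance reported in [1]. Note also that $L^\star$ counts continuous formulas and is not a bound on running time. Algorithm 1 takes the extreme eigenspaces as given, and only its selected candidate needs to be inverted.

## VI. Conclusion

We have determined how many continuous updates of rank $K<N/2$ are needed to remove $p\le K$ large and $q\le K$ small separated eigenvalues from every complex Gram matrix. One update suffices when $p+q\le K$. Any saving of rank raises the number to (7), and a closed-form positive semidefinite list attains it. For SR-1R the number is $2N-2$ over the complex field. Over the real field it is the immersion dimension of $\mathbb{RP}^{N-1}$, apart from $N=4,8$. The exact worst-case condition number on a general spectrum remains open for $K\ge2$ and $2N/K-3<L\le K(2N-3K)$.

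## Appendix: Proof of Lemma 3(b)

A representation of a finite acyclic quiver assigns a complex vector space to each vertex and a linear map to each arrow. The Euler form on dimension vectors is

$$\langle\mathbf e,\mathbf e'\rangle=\sum_i e_ie'_i-\sum_{i\to j}e_ie'_j.$$

Write $\mathbf n\hookrightarrow\boldsymbol\delta$ if every representation of dimension vector $\boldsymbol\delta$ has a subrepresentation of dimension vector $\mathbf n$. We use three known facts, for $\mathbf 0\le\mathbf n\le\boldsymbol\delta$.

- **(Q1)** The dimension vectors of the subrepresentations of a general representation of dimension vector $\boldsymbol\delta$ are exactly the $\mathbf n\hookrightarrow\boldsymbol\delta$ [9], [10, §2].
- **(Q2)** $\mathbf n\hookrightarrow\boldsymbol\delta$ if and only if $\langle\mathbf e,\boldsymbol\delta-\mathbf n\rangle\ge0$ for all $\mathbf e\hookrightarrow\mathbf n$ [9], [10, Theorem 2.1]. In particular, $\mathbf n\hookrightarrow\boldsymbol\delta$ implies $\langle\mathbf n,\boldsymbol\delta-\mathbf n\rangle\ge0$.
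- **(Q3)** For the quiver with two vertices and at least two parallel arrows, if $\langle\boldsymbol\delta,\boldsymbol\delta\rangle\le0$, then $\langle\mathbf n,\boldsymbol\delta-\mathbf n\rangle\ge0$ implies $\mathbf n\hookrightarrow\boldsymbol\delta$ [10, Prop. 3.4].

If $s=1$, apply (Q3) to the $L+1$ maps $\mathbf I,\mathbf T_1,\dots,\mathbf T_L$, with $\boldsymbol\delta=(N,N)$ and $\mathbf n=(p,N-q)$. Here $\langle\mathbf n,\boldsymbol\delta-\mathbf n\rangle=d-Lpq\ge0$, and the resulting subrepresentation solves (3).

Now assume $m\ge a+b-1$. Taking adjoints in (3) exchanges $p$ and $q$, so we may assume $p\ge q$. By adding matrices, we may also assume $L=\lfloor d/(ab)\rfloor$. Put

$$n_1=p,\qquad n_2=p+m,\qquad M=La.$$

**Step 1: Reduction to a linear inequality.** Let $Q$ have sources $1,\dots,L$ and two further vertices $v_1,v_2$. Its arrows are $l\to v_1$ and $l\to v_2$ for each $l$, together with $v_1\to v_2$. Place $\mathbb C^N$ at every vertex, $\mathbf T_l$ on $l\to v_2$, and the identity on all other arrows. The dimension vector is $\boldsymbol\delta=(N,\dots,N)$.

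A subrepresentation of dimension vector $\mathbf n=(a,\dots,a;n_1,n_2)$ consists of a flag $\mathcal U\subset\mathcal F$ and, for each $l$, an $a$-dimensional subspace of $\mathcal U$ that $\mathbf T_l$ maps into $\mathcal F$. It solves (3), because $p-a=s-1$.

For $\mathbf e=(x_1,\dots,x_L;y_1,y_2)$, direct calculation using $a-p+q=b$ gives

$$\langle\mathbf e,\boldsymbol\delta-\mathbf n\rangle=my_1+qy_2-b\sum_lx_l.\tag{9}$$

By (Q2), it suffices to show that (9) is nonnegative whenever $\mathbf e\hookrightarrow\mathbf n$.

Let $Q'$ be $Q$ without the arrow $v_1\to v_2$, and let $\mathcal D$ be the set of $\mathbf e$ with $\mathbf e\hookrightarrow\mathbf n$ for $Q'$. Placing the zero map on that arrow shows that $\mathcal D$ contains every $\mathbf e$ with $\mathbf e\hookrightarrow\mathbf n$ for $Q$. We prove that (9) is nonnegative on $\mathcal D$.

**Step 2: Choice of weights.** We have $Mb\le d=mn_1+qn_2$. Since $p\ge q\ge b$ and $m\ge a+b-1$,

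$$M>\frac db-a\ge\frac{(a+b-1)p}{b}+n_2-a\ge n_1+n_2-1.$$

Thus $b(n_1+n_2)\le Mb\le mn_1+qn_2$. We can therefore choose real numbers $k_1\in[b,m]$ and $k_2\in[b,q]$ with

$$k_1n_1+k_2n_2=Mb.\tag{10}$$

It now suffices to prove that $\theta(\mathbf e)=k_1y_1+k_2y_2-b\sum_lx_l$ is nonnegative on $\mathcal D$.

**Step 3: Symmetrization.** Take a general representation of $Q'$ with dimension vector $\mathbf n$, as in (Q1). Its subrepresentations satisfy

$$\theta(W+W')+\theta(W\cap W')=\theta(W)+\theta(W').$$

The minimizers of $\theta$ are thus closed under intersection, and there is a smallest one. Its dimension vector $\mathbf e$ is the componentwise least minimizer in $\mathcal D$. Both $\mathcal D$ and $\theta$ are invariant under permutations of the sources, so $\mathbf e=(x,\dots,x;y_1,y_2)$.

Since $k_i>0$, the space of a minimizer at $v_i$ is spanned by the images of its source spaces. Hence $y_i\le Lx$. The inequality $\langle\mathbf e,\mathbf n-\mathbf e\rangle\ge0$ for $Q'$, from (Q2), reads

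$$g_1+g_2\le Lx(a-x),\qquad g_i=(Lx-y_i)(n_i-y_i)\ge0.\tag{11}$$

**Step 4: The estimate.** Write $x=za$ with $0\le z\le1$, and $y_i=zn_i+w_i$. By (10), $\theta(\mathbf e)=k_1w_1+k_2w_2$. Put $c_i=z(M-n_i)+(1-z)n_i$, which is positive because $M\ge n_1+n_2$. Expanding $g_i$ gives

$$g_i=z(1-z)n_i(M-n_i)-c_iw_i+w_i^2,$$

so $w_i\ge\big(z(1-z)n_i(M-n_i)-g_i\big)/c_i$. The right-hand side of (11) equals $z(1-z)Ma$. Choosing $j\in\{1,2\}$ to maximize $k_j/c_j$, we obtain

$$\theta(\mathbf e)\ge\frac{z(1-z)}{c_j}\,(F-Mak_j),\qquad F=\sum_{i=1}^2k_in_i(M-n_i)\frac{c_j}{c_i}.$$

Let $i$ now denote the index other than $j$. The ratio $c_j/c_i$ lies between $n_j/n_i$ and $(M-n_j)/(M-n_i)$, so one of two cases holds.

If $c_j/c_i\ge n_j/n_i$, then (10), $n_j\ge a$ and $k_i\ge b$ give

$$F\ge n_jM(k_1+k_2-b)\ge Mak_j.$$

If $c_j/c_i\ge(M-n_j)/(M-n_i)$, then (10) gives $F\ge(M-n_j)Mb$. Since $k_in_i\ge ab$ and $(k_j-b)(n_j-a)\ge0$,

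$$Mb\ge k_jn_j+ab\ge ak_j+bn_j.$$

Hence $(M-n_j)b\ge ak_j$, and again $F\ge Mak_j$.

In both cases $\theta(\mathbf e)\ge0$. As $\mathbf e$ minimizes $\theta$ on $\mathcal D$, the lemma follows. ∎
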